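# Sharp Error Bounds for Sampling Functions from Gaussian Process Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled sampling draws functions from a Gaussian process posterior by applying Matheron's update to a Fourier feature approximation of the prior. Its existing Wasserstein guarantee multiplies an unquantified prior error by a constant that grows at least linearly in the number of inducing points. We determine the mean squared 2-Wasserstein error up to absolute constants, for every continuous stationary prior, every set of inducing locations, and every number of features. The answer is an integral of truncated posterior leverage scores. For Matérn-$\nu$ kernels in dimension $d$, with $m$ well-spread inducing points and $\ell$ features, the error due to the features is of order $\min\{m^{-2\nu/d},\ell^{-2\nu/(2\nu+d)}\}$. Some condition on the locations is necessary: when $d\ge2$ and $\nu+d/2>3/2$, no unbiased finite-dimensional prior of any size is accurate for all of them. Adapting the frequencies to the locations restores uniform convergence for every kernel, and we find the optimal rates of this strategy in the Matérn case.

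## 1 Introduction

Many applications of Gaussian processes (GPs), such as Thompson sampling and the simulation of learned dynamics, require entire functions drawn from a posterior. Wilson et al. (2020) proposed drawing a function from a random Fourier feature prior (Rahimi and Recht, 2007) and correcting it with a kernel interpolant of its residuals. The resulting *decoupled* sample paths are cheap to evaluate and have become a standard tool.

Their accuracy is less well understood. The main guarantee of Wilson et al. (2020) bounds the Wasserstein error of the posterior by that of the prior, times a norm of the inverse kernel matrix. It gives no rate in the number of features. It also worsens as locations are added, whereas the accompanying experiments show errors that stay level or fall.

We close this gap by studying the features after the update has been applied. Each feature leaves a residual, and the size of that residual relative to the posterior covariance determines its contribution to the error. This gives a formula that bounds the error from both sides, with absolute constants. We use it to find exact rates for Matérn kernels. We then show that accuracy for arbitrary inducing locations is in general impossible with a fixed unbiased prior, and always possible with frequencies adapted to the locations.

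## 2 Review of decoupled sampling

Let $\mathcal X\subset\mathbb R^d$ be compact and let $\mu$ be a nonzero finite measure on it, such as Lebesgue measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\mu)$, complexified when needed, and $W$ for the 2-Wasserstein distance over $L^2$.

Let $f\sim\mathcal{GP}(0,k)$ be stationary with continuous paths and $k(x,x)=1$. Its spectral measure $\rho$ is a symmetric probability measure with $k(x,x')=\int e_\theta(x-x')\,\rho(d\theta)$, where $e_\theta(x)=\exp(\mathrm i\theta^\top x)$. We denote the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$ by $\mathcal H$, and the eigenvalues of the prior covariance operator on $L^2$ by $\lambda_1\ge\lambda_2\ge\cdots$.

### 2.1 Pathwise updates of approximate priors

Given $m$ locations $Z\subset\mathcal X$, define
$$
Pg=k(\cdot,Z)(K_{m,m}+\sigma^2I)^{-1}g(Z),\qquad Qg=g-Pg .
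$$
We treat two settings together.

- For a *sparse* GP, $\sigma=0$ in this formula, $K_{m,m}$ is invertible, and $\xi=k(\cdot,Z)K_{m,m}^{-1}u$, where $u$ is drawn from a Gaussian inducing distribution $q(u)$.
- For an *exact* GP, $Z$ consists of the training inputs and $\xi=k(\cdot,Z)(K_{m,m}+\sigma^2I)^{-1}(y-\varepsilon)$, with $\varepsilon\sim\mathcal N(0,\sigma^2I)$.

In both settings $\xi$ is independent of the prior draw. By Matheron's rule, the model's posterior and its decoupled approximation are
$$
f^{(s)}=Qf+\xi,\qquad f^{(d)}=Qf^{(w)}+\xi ,
$$
where $f^{(w)}=\sum_{i=1}^\ell w_i\phi_i$ has independent standard normal weights. In the exact setting, $f^{(s)}$ is the true posterior $f\mid y$. Let $\Sigma$ and $C$ be the covariance operators of $f^{(s)}$ and $Qf$. Then $C\preceq\Sigma$, and $C$ is also dominated by the prior covariance.

Unless stated otherwise, the basis consists of independent Fourier features
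$$
\phi_i(x)=\sqrt{\frac{2}{\ell\,p(\theta_i)}}\cos(\theta_i^\top x+\tau_i),\qquad \theta_i\sim p\,\rho,\quad \tau_i\sim U(0,2\pi),
$$
where $p>0$ is a probability density with respect to $\rho$. *Standard features* have $p\equiv1$. Given the features, $f^{(d)}$ is a GP. We take Wasserstein distances conditionally on the features and define the *sampling error*
$$
\mathcal E_\ell=\mathbb E_\phi\,W^2\big(f^{(d)},f^{(s)}\big).
$$

### 2.2 Existing error bounds

For sparse GPs and Lebesgue measure, Wilson et al. (2020) proved
$$
W(f^{(d)},f\mid y)\le W(f^{(s)},f\mid y)+C_1\,W_{2,C(\mathcal X)}(f^{(w)},f),\tag{1}
$$
where the last distance uses the supremum norm and
$$
C_1^2=2\operatorname{diam}(\mathcal X)^d\big(1+\|K_{m,m}^{-1}\|_{\infty\to1}^2\big).
$$
The later treatment by Wilson et al. (2021) has the same constant, and we know of no sharper published bound. Averaging over sign vectors gives $\|K_{m,m}^{-1}\|_{\infty\to1}\ge\operatorname{tr}K_{m,m}^{-1}\ge m$, so $C_1$ grows at least linearly in $m$ for every kernel.

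Related work controls other quantities. Sutherland and Schneider (2015) and Sriperumbudur and Szabó (2015) bound the uniform error of the approximate kernel at rate $\ell^{-1/2}$. Stephenson et al. (2022) bound total variation on finite sets of inputs. Minh (2021) obtains dimension-free estimation rates for entropic transport distances between GPs, and dimension-dependent rates for the unregularized distance. Bach (2017) and Avron et al. (2017) use ridge leverage functions of the prior to give sufficient numbers of features for quadrature and regression.

**Motivation.** The bound (1) treats the prior error as though it lay in the direction that the update amplifies most. It cannot tell us whether this amplification occurs, or how many features are needed. We therefore ask: *what is the actual error of decoupled sampling?*

## 3 Error bounds via posterior leverage

We proceed in three steps: (i) characterize the error for arbitrary kernels and locations, (ii) evaluate it for Matérn kernels, and (iii) study the worst case over locations. Proofs are collected in the appendices.

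### 3.1 A two-sided bound

We apply the leverage function of Bach (2017) and Avron et al. (2017) to the updated features. Define the residual $r_\theta=Qe_\theta$, its *posterior leverage*
$$
L_t(\theta)=\langle r_\theta,(\Sigma+t)^{-1}r_\theta\rangle,\qquad t>0,
$$
and the deterministic quantity
$$
\Psi_\ell=\ell\int\!\!\int_0^\infty\min\Big\{1,\frac{L_t(\theta)}{\ell\,p(\theta)}\Big\}^2dt\;p(\theta)\,\rho(d\theta).\tag{2}
$$

**Theorem 1.** *For all $k$, $\mu$, $Z$, $q(u)$, $p$ and $\ell\ge1$, in both the sparse and the exact setting,*
$$
\frac{\Psi_\ell}{16\pi}\le\mathcal E_\ell\le3\Psi_\ell.\tag{3}
$$
*Moreover,*
$$
\frac{W(f^{(s)},f\mid y)+\sqrt{\Psi_\ell}}{16}\le\Big(\mathbb E_\phi W^2(f^{(d)},f\mid y)\Big)^{1/2}\le\underbrace{W(f^{(s)},f\mid y)}_{\text{inducing points}}+\underbrace{\sqrt{3\Psi_\ell}}_{\text{features}}.\tag{4}
$$

*Proof.* Appendix A. ∎

Inequality (4) replaces the last term of (1) by one that is also a lower bound. No bound on the root-mean-square error of this sampler can therefore improve on (4) by more than an absolute factor, for any kernel or set of locations.

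The theorem also identifies when the Monte Carlo rate holds. For standard features, $\ell\Psi_\ell$ increases to $\iint L_t(\theta)^2\,dt\,\rho(d\theta)$. Hence $\mathcal E_\ell=O(1/\ell)$ if and only if this integral is finite.

For upper bounds, the following consequence is convenient.

**Corollary 2.** *Let $\kappa(\theta)$ be the least squared norm of a function in the complexification of $\mathcal H$ that equals $e_\theta$ on $\mathcal X$, with $\kappa(\theta)=\infty$ if there is none. For standard features,*
$$
\mathcal E_\ell\le6\int\|r_\theta\|^2\min\{1,\kappa(\theta)/\ell\}\,\rho(d\theta).
$$

*Proof.* Appendix A. ∎

The upper bounds extend in two ways. For a non-Gaussian $q(u)$ with finite second moments, they hold with $C$ in place of $\Sigma$, since we may use the same $\xi$ in both processes. They also hold when the features are redrawn for each path, since $W^2$ is convex under mixing. Our lower bounds concern Gaussian $q(u)$ and features that are held fixed.

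### 3.2 Rates for Matérn kernels

By the *Matérn setting* we mean that $\mathcal X$ is the unit cube with Lebesgue measure and $\rho$ has a density
$$
s(\theta)\asymp(1+|\theta|)^{-2\beta},\qquad\beta=\nu+d/2,\quad\nu>0.
$$
Constants in $\lesssim$ and $\asymp$ depend only on $k$ and $d$ unless stated otherwise. Let $h_Z=\sup_{x\in\mathcal X}\operatorname{dist}(x,Z)$. Let $\delta_Z$ be the least distance between two points of $Z$, with $\delta_Z=1$ when $m=1$.

**Theorem 3.** *In the Matérn setting with standard features, the following hold.*

*(a) For every set of $m$ locations, in both the sparse and the exact setting,*
$$
\mathcal E_\ell\gtrsim\min\big\{m^{-2\nu/d},\ \ell^{-2\nu/(2\nu+d)}\big\}.
$$

*(b) For sparse GPs with $h_Z\le\gamma\delta_Z$, the reverse inequality holds, with a constant that also depends on $\gamma$.*

*(c) For exact GPs with $\sigma>0$ and any number of independent uniform training inputs,*
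$$
\mathbb E_Z\,\mathcal E_\ell\lesssim(1+\sigma^{-2})^2\,\ell^{-2\nu/(2\nu+d)}.
$$

*Proof.* Appendix B. ∎

Adding well-spread inducing points thus never increases the error by more than a constant factor, and reduces it once $m$ exceeds order $\ell^{d/(2\nu+d)}$. Part (c) covers the setting of the Wasserstein experiments of Wilson et al. (2020), with a bound independent of the amount of data.

The exponent depends on the dimension. The dimension-free rate $\ell^{-1/2}$ for covariance functions therefore does not carry over to the law of the sample paths, whose Wasserstein rate is $\ell^{-\nu/(2\nu+d)}$.

### 3.3 Priors chosen before the locations

Theorem 3 might suggest that $C_1$ can be replaced by a constant independent of $Z$. This is false, and the obstruction is not specific to Fourier features.

Call an approximate prior $\sum_{i=1}^\ell w_i\phi_i$ *admissible* if its basis functions, random or deterministic, are restrictions of elements of $\mathcal H$, and the kernel
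$$
k(x,x')-\mathbb E_\phi\sum_{i=1}^\ell\phi_i(x)\phi_i(x')
$$
is positive semidefinite on $\mathcal X$. In the Matérn setting this includes every unbiased Fourier feature scheme, with dependent or reweighted frequencies. It also includes every truncated Karhunen–Loève expansion.

**Theorem 4.** *In the Matérn setting, suppose $d\ge2$ and $\nu+d/2>3/2$. There exist $c>0$ and finite sets $Z_1,Z_2,\ldots\subset\mathcal X$, depending only on $k$, with the following property. For every admissible prior, whatever its dimension $\ell$, the sparse GPs on $Z_N$ satisfy*
$$
\liminf_{N\to\infty}\mathbb E_\phi W(f^{(d)},f^{(s)})\ge c .
$$
*This holds for any Gaussian inducing distributions with $\operatorname{Cov}(u)\preceq k(Z_N,Z_N)$.*

*Proof.* Appendix C. ∎

To apply this to (1), take noise-free observations on $Z_N$, so that $f^{(s)}=f\mid y$. Karhunen–Loève truncations of a continuous GP converge to it in $W_{2,C(\mathcal X)}$, yet their worst-case posterior error stays above $c$. Thus (1) cannot hold with a constant independent of $Z$. The theorem applies, for example, to the Matérn-5/2 kernel in every dimension $d\ge2$.

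The sets $Z_N$ lie on rapidly oscillating surfaces. Values on such a surface measure a normal derivative of $f$, corrupted by a contribution from very high frequencies. The update is calibrated to this contribution, which a fixed finite basis cannot supply. We borrow the geometry from boundary homogenization, where Arrieta and Lamberti (2017) found the same critical scaling for the biharmonic operator.

### 3.4 Priors chosen after the locations

Allowing $p$ to depend on $Z$ removes the obstruction for every kernel.

**Theorem 5.** *In the general setting of Section 2, fix $\ell\ge1$ and $J\ge0$, and put*
$$
\Theta=\frac1\ell\Big(\sum_{j\le J}\sqrt{\lambda_j}\Big)^2+\sum_{j>J}\lambda_j,\qquad b(\theta)=\big\langle r_\theta,(C+\Theta/\ell)^{-1/2}r_\theta\big\rangle .
$$
*Let $p=\frac12\big(1+b/\!\int b\,d\rho\big)$, with $p\equiv1$ if the integral is zero. Then $\mathcal E_\ell\le15\,\Theta$ for every $Z$ and $q(u)$.*

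*For sparse GPs in the Matérn setting and $\ell\ge2$, this choice with $J=\ell$ attains the optimal worst-case order:*
$$
\sup_{Z,\,q}\ \inf_p\ \mathcal E_\ell\asymp\begin{cases}\ell^{-2\nu/d},&\nu<d/2,\\ \ell^{-1}\log^2\ell,&\nu=d/2,\\ \ell^{-1},&\nu>d/2.\end{cases}\tag{5}
$$

*Proof.* Appendix C. ∎

The quantity $\Theta$ involves only the prior's eigenvalues. Since these are summable, $\inf_J\Theta\to0$ as $\ell\to\infty$, so convergence is uniform in the number and position of the locations.

The order of the two operations in (5) matters. Under the hypotheses of Theorem 4, $\inf_p\sup_{Z,q}\mathcal E_\ell\ge c^2$ for every $\ell$.

## 4 Conclusion

Posterior leverage determines the Wasserstein error of decoupled sampling up to absolute constants. For Matérn kernels, standard features are stable on well-spread inducing locations and on uniformly sampled noisy data, although their rate depends on the dimension. On arbitrary locations, a fixed admissible prior can fail however large it is, while adapted frequencies converge uniformly.

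Two questions remain. We have not analyzed the cost of sampling from the density in Theorem 5. Our proof of Theorem 1 also relies on Hilbert space geometry, and does not give a counterpart in the supremum norm.

## A Error analysis

We first prove a statement about random matrices. Three familiar ideas enter: working in the eigenbasis of the transport map (Fuchs and Caves, 1995), splitting independent summands into square-integrable and integrable parts (Johnson and Schechtman, 1989), and testing a random sum against a sum of the same form (Haagerup and Musat, 2007).

**Definition 6 (Preliminaries).** Let $z_1,\dots,z_\ell$ be independent random vectors in $\mathbb C^N$ with finite second moments. Let $\tau_1,\dots,\tau_\ell$ be uniform phases, independent of each other and of the $z_i$. Let $D\succeq0$ be a deterministic real matrix. Set
$$
x_i=\sqrt2\operatorname{Re}(e^{\mathrm i\tau_i}z_i),\qquad A=D+\sum_ix_ix_i^\top,
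$$
and assume $\Sigma=\mathbb EA=\operatorname{diag}(c_1,\dots,c_N)\succ0$. Let $B$ be the 2-Wasserstein distance between $\mathcal N(0,A)$ and $\mathcal N(0,\Sigma)$. With $\bar c_{jk}=(c_j+c_k)/2$, define
$$
a_i(t)=\sum_j\frac{|z_{ij}|^2}{c_j+t},\qquad t_i=\min\{t\ge0:a_i(t)\le1\},
$$
$$
J_i=\int_{t_i}^\infty a_i(t)^2dt,\qquad\Gamma_i=\sum_{j,k}\frac{|z_{ij}|^2|z_{ik}|^2}{\bar c_{jk}+t_i},
$$
and
$$
\Psi=\sum_i\mathbb E\int_0^\infty\min\{1,a_i(t)\}^2dt=\sum_i\mathbb E(t_i+J_i).
$$
Since $a_i(t)\le|z_i|^2/t$, we have $\Psi\le2\sum_i\mathbb E|z_i|^2<\infty$. We write $\mathbb E_\tau$ for expectation over the phases alone.

**Lemma 7.** *We have $t_i\le J_i$ and $\Gamma_i\le J_i\le\frac\pi2\Gamma_i$.*

*Proof.* If $t_i>0$, then $a_i(t_i)=1$. The function $ta_i(t)$ is nondecreasing, so $a_i(t)\ge t_i/t$ for $t\ge t_i$. Squaring and integrating gives $J_i\ge t_i$.

Next, $(c_j+t)(c_k+t)\le(\bar c_{jk}+t)^2$. Integrating the reciprocals over $t\ge t_i$ gives $\Gamma_i\le J_i$.

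Finally, let $g(v)=\sum_j|z_{ij}|^2e^{-(c_j+t_i)v}$, so that $a_i(t_i+t)=\int_0^\infty e^{-tv}g(v)\,dv$. Hilbert's integral inequality gives
$$
J_i=\int_0^\infty\!\!\int_0^\infty\frac{g(v)g(v')}{v+v'}\,dv\,dv'\le\pi\int_0^\infty g(v)^2dv=\frac\pi2\Gamma_i.\qquad∎
$$

**Proposition 8.** *We have $\mathbb EB^2\le3\Psi$.*

*Proof.* The matrix $T=\Sigma^{-1/2}(\Sigma^{1/2}A\Sigma^{1/2})^{1/2}\Sigma^{-1/2}\succeq0$ satisfies $T\Sigma T=A$. It transports $\mathcal N(0,\Sigma)$ to $\mathcal N(0,A)$, so $B^2\le\operatorname{tr}[(T-I)^2\Sigma]$.

Let $\omega(v)=\min\{1,2(v-1)\}$. For every $v\ge0$,
$$
(v-1)^2\le\omega(v)(v^2-1)-\tfrac14\omega(v)^2 .
$$
Indeed, the right side is $(v-1)^2(2v+1)$ for $v\le3/2$ and $v^2-5/4$ for $v\ge3/2$. The matrix $S=\omega(T)$ commutes with $T$, so $\operatorname{tr}[S(T^2-I)\Sigma]=\operatorname{tr}[S(A-\Sigma)]$. Therefore
$$
B^2\le\operatorname{tr}[S(A-\Sigma)]-\tfrac14\operatorname{tr}[S^2\Sigma],\qquad-2I\preceq S\preceq I.\tag{6}
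$$

Split each summand of $A$ at its own threshold by setting
$$
v_i=t_i(\Sigma+t_i)^{-1}x_i,\qquad Y_i=x_ix_i^\top-v_iv_i^\top .
$$
Then $A-\Sigma=Y+V-\mathbb EV$, where $Y=\sum_i(Y_i-\mathbb EY_i)$ and $V=\sum_iv_iv_i^\top$. The bounds on $S$ give $\operatorname{tr}[S(V-\mathbb EV)]\le\operatorname{tr}V+2\operatorname{tr}\mathbb EV$. Since $\operatorname{tr}[S^2\Sigma]=\sum_{j,k}S_{jk}^2\bar c_{jk}$, maximizing entry by entry gives
$$
\operatorname{tr}[SY]-\tfrac14\operatorname{tr}[S^2\Sigma]\le\sum_{j,k}Y_{jk}^2/\bar c_{jk}.
$$
Taking expectations in (6) and using independence,
$$
\mathbb EB^2\le\sum_i\mathbb E\Big[\sum_{j,k}\frac{(Y_i)_{jk}^2}{\bar c_{jk}}+3|v_i|^2\Big].\tag{7}
$$

We have $\mathbb E_\tau x_{ij}^2=|z_{ij}|^2$ and $\mathbb E_\tau x_{ij}^4=\frac32|z_{ij}|^4$. The first identity yields $\mathbb E_\tau|v_i|^2\le t_ia_i(t_i)\le t_i$. The second yields $\mathbb E_\tau x_{ij}^2x_{ik}^2\le\frac32|z_{ij}|^2|z_{ik}|^2$ by Cauchy–Schwarz.

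To bound the remaining term in (7), write
$$
(Y_i)_{jk}=x_{ij}x_{ik}\Big[1-\frac{t_i^2}{(c_j+t_i)(c_k+t_i)}\Big].
$$
With $\alpha=t_i/(\bar c_{jk}+t_i)\in[0,1)$, the bracket lies in $[0,1-\alpha^2]$, and
$$
\frac{(1-\alpha^2)^2}{\bar c_{jk}}=\frac{(1-\alpha^2)(1+\alpha)}{\bar c_{jk}+t_i}\le\frac2{\bar c_{jk}+t_i}.
$$
Hence $\mathbb E_\tau\sum_{j,k}(Y_i)_{jk}^2/\bar c_{jk}\le3\Gamma_i\le3J_i$. Substituting into (7) proves the claim. ∎

**Proposition 9.** *We have $\mathbb EB^2\ge\Psi/(16\pi)$.*

*Proof.* Fix $A$ and a symmetric matrix $S$. Any coupling $(U,U')$ of $\mathcal N(0,A)$ and $\mathcal N(0,\Sigma)$ satisfies $\operatorname{tr}[S(A-\Sigma)]=\mathbb E\,(U-U')^\top S(U+U')$. By Cauchy–Schwarz,
$$
\operatorname{tr}[S(A-\Sigma)]\le B\,\big(2\operatorname{tr}[S^2(A+\Sigma)]\big)^{1/2}.\tag{8}
$$
We apply this to $S=\sum_iS_i$, where
$$
(S_i)_{jk}=\frac{\operatorname{Re}(e^{2\mathrm i\tau_i}z_{ij}z_{ik})}{\bar c_{jk}+t_i}.
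$$
The $S_i$ are independent and centered. Their entries are bounded in absolute value by $a_i(t_i)\le1$, so the expectations below are finite.

Using $x_{ij}x_{ik}=\operatorname{Re}(z_{ij}\overline{z_{ik}})+\operatorname{Re}(e^{2\mathrm i\tau_i}z_{ij}z_{ik})$ and averaging over the phase, we obtain
$$
\mathbb E_\tau\operatorname{tr}[S_ix_ix_i^\top]=\tfrac12\Gamma_i,\qquad\mathbb E_\tau\operatorname{tr}[S_i^2(\Sigma+t_i)]=\tfrac12\Gamma_i.\tag{9}
$$
Put $\Gamma=\sum_i\mathbb E\Gamma_i$. Independence and the first identity give $\mathbb E\operatorname{tr}[S(A-\Sigma)]=\Gamma/2$.

Now expand $\mathbb E\operatorname{tr}[S^2(A+\Sigma)]$. Terms containing $S_iS_{i'}$ with $i\ne i'$ vanish, since each summand of $A+\Sigma$ depends on at most one index. Also, $A-x_ix_i^\top$ is independent of $S_i$ and has expectation at most $\Sigma$. Finally, $x_i^\top(\Sigma+t_i)^{-1}x_i\le2a_i(t_i)\le2$, so $x_ix_i^\top\preceq2(\Sigma+t_i)$. By (9),
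$$
\mathbb E\operatorname{tr}[S^2(A+\Sigma)]\le\sum_i\mathbb E\operatorname{tr}[S_i^2(2\Sigma+x_ix_i^\top)]\le4\sum_i\mathbb E\operatorname{tr}[S_i^2(\Sigma+t_i)]=2\Gamma .
$$
Taking expectations in (8) and applying Cauchy–Schwarz gives $\Gamma/2\le(\mathbb EB^2)^{1/2}(4\Gamma)^{1/2}$. Thus $\mathbb EB^2\ge\Gamma/16$. Lemma 7 gives $\Psi\le\pi\Gamma$, which completes the proof. ∎

**Proof of Theorem 1.** Set $z_i=r_{\theta_i}/\sqrt{\ell p(\theta_i)}$, so that $Q\phi_i=\sqrt2\operatorname{Re}(e^{\mathrm i\tau_i}z_i)$. Given the features, $f^{(d)}$ is Gaussian. It has the same mean as $f^{(s)}$, and its covariance
$$
A=\operatorname{Cov}(\xi)+\sum_iQ\phi_i\otimes Q\phi_i
$$
satisfies $\mathbb EA=\Sigma$. To prove (3), we may subtract the common mean. Because $\mathbb EA=\Sigma$, both centered processes and all the $z_i$ lie almost surely in the closed range of $\Sigma$. If $\Sigma=0$, all terms in (3) vanish.

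Otherwise, project onto the first $N$ eigenfunctions of $\Sigma$ with positive eigenvalues and apply Propositions 8 and 9. As $N$ increases, $a_i(t)$ increases to $L_t(\theta_i)/(\ell p(\theta_i))$. The projected distance increases to $W(f^{(d)},f^{(s)})$, because projections are contractions and the projected processes converge in mean square. Monotone convergence gives (3).

For (4), let $E$ denote its middle term and let $E_0=W(f^{(s)},f\mid y)$. The triangle inequality gives
$$
E\le E_0+\sqrt{\mathcal E_\ell},\qquad\sqrt{\mathcal E_\ell}\le E+E_0 .
$$
The first inequality and (3) prove the upper bound.

Between Gaussian measures on a Hilbert space with means $m_0,m_1$ and covariances $A,A'$, the squared distance is
$$
\|m_0-m_1\|^2+\operatorname{tr}A+\operatorname{tr}A'-2\operatorname{tr}(A'^{1/2}AA'^{1/2})^{1/2}
$$
(Gelbrich, 1990). This is convex in $A$, so Jensen's inequality gives $E_0\le E$. It follows that $\sqrt{\Psi_\ell}\le4\sqrt{\pi\mathcal E_\ell}\le8\sqrt\pi\,E$. Since $1+8\sqrt\pi<16$, the lower bound follows. ∎

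**Proof of Corollary 2.** For $g\in L^2$, the functional $h\mapsto\langle g,Qh\rangle$ is integration against a finite complex measure on $\mathcal X$. Its squared norm on $\mathcal H$ is therefore $\mathbb E|\langle g,Qf\rangle|^2=\langle g,Cg\rangle$. When $\kappa(\theta)<\infty$, this gives
$$
|\langle g,r_\theta\rangle|^2\le\kappa(\theta)\langle g,\Sigma g\rangle .
$$
Choosing $g=(\Sigma+t)^{-1}r_\theta$ shows that $L_t(\theta)\le\kappa(\theta)$. We also have $L_t(\theta)\le\|r_\theta\|^2/t$. Now apply (3) and the identity $\int_0^\infty\min\{a,b/t\}^2dt=2ab$, with $a=\min\{1,\kappa(\theta)/\ell\}$ and $b=\|r_\theta\|^2/\ell$. ∎

## B Matérn kernels

We use three standard facts about the Matérn setting.

1. The space $\mathcal H$ equals the Sobolev space $H^\beta(\mathbb R^d)$, with equivalent norms (Wendland, 2005).
2. The eigenvalues satisfy $\lambda_j\lesssim j^{-2\beta/d}$. They are the squared singular values of the restriction map $\mathcal H\to L^2$, and the bound follows by multiplying by a cutoff and truncating a Fourier series on a larger cube.
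3. If $g\in H^\beta(\mathbb R^d)$ vanishes on $Z$, then $\|g\|\lesssim h_Z^\beta\|g\|_{H^\beta}$ (Arcangéli et al., 2007). The cited result requires $h_Z$ to be below a fixed threshold, and the inequality is trivial above it.

The next lemma supplies the lower bounds in Theorems 3 and 5. Let $\mathcal A_R=\{\theta:R\le|\theta|<2R\}$, and let $\varpi_R=\int_{\mathcal A_R}p\,s\,d\theta$ be the probability of drawing a frequency in this shell.

**Lemma 10.** *There is $c_0\ge1$ such that, for every set of $m$ locations, every $p$, and every $R\ge c_0m^{1/d}$, the part of (2) with $\theta\in\mathcal A_R$ is at least a constant times*
$$
\frac{R^{d-2\nu}}{R^d+\ell\varpi_R}.
$$

*Proof.* Let $N=\lfloor|\mathcal A_R|/(8(2\pi)^d)\rfloor$, where $|\cdot|$ denotes volume, and choose $c_0$ so that $N\ge m$. Then $N\asymp R^d$. Let $\mathcal V\subset L^2$ be spanned by the functions $k(\cdot,z)$, $z\in Z$, and the first $N$ eigenfunctions of the prior covariance. Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

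Applying Plancherel's theorem to an orthonormal basis of $\mathcal V$ gives
$$
\int_{\mathbb R^d}\|\Pi e_\theta\|^2d\theta=(2\pi)^d\dim\mathcal V\le|\mathcal A_R|/4 .
$$
Hence $G=\{\theta\in\mathcal A_R:\|\Pi e_\theta\|^2\le1/2\}$ has volume at least $|\mathcal A_R|/2$.

Fix $\theta\in G$ and put $g=e_\theta-\Pi e_\theta$, so that $\|g\|^2\ge1/2$. Both $r_\theta-e_\theta$ and $f^{(s)}-f$ lie in $\mathcal V$. Consequently $\langle g,r_\theta\rangle=\|g\|^2$ and $\langle g,\Sigma g\rangle=\mathbb E|\langle g,f\rangle|^2\le\lambda_{N+1}\|g\|^2$. By Cauchy–Schwarz,
$$
L_t(\theta)\ge\frac{|\langle g,r_\theta\rangle|^2}{\langle g,(\Sigma+t)g\rangle}\ge\frac1{2(\lambda_{N+1}+t)}.
$$

For $a>0$ and $b\ge0$, we have $\min\{1,a/(b+t)\}\ge a/(a+b+t)$, whose square integrates over $t>0$ to $a^2/(a+b)$. Take $a=1/(2\ell p(\theta))$ and $b=\lambda_{N+1}$. On $\mathcal A_R$ we have $\lambda_{N+1}\lesssim R^{-2\beta}\asymp s(\theta)$, so the contribution of $G$ to (2) is at least
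$$
\int_G\frac{s\,d\theta}{2(1+2\ell p\lambda_{N+1})}\gtrsim R^{-2\beta}\int_G\frac{d\theta}{1+\ell ps}\ge R^{-2\beta}\frac{|G|^2}{|G|+\ell\varpi_R}.
$$
The last step is Cauchy–Schwarz. Since $|G|\asymp R^d$, the claim follows. ∎

**Proof of Theorem 3.** *(a)* For standard features, $\varpi_R\lesssim R^{-2\nu}$. Take $R=\max\{c_0m^{1/d},\ell^{1/(2\nu+d)}\}$, so that $\ell\varpi_R\lesssim R^d$. Lemma 10 and Theorem 1 give $\mathcal E_\ell\gtrsim R^{-2\nu}$.

*(b)* Let $\chi$ be a smooth compactly supported function equal to one on $\mathcal X$. Then $\kappa(\theta)\le\|\chi e_\theta\|_{\mathcal H}^2\lesssim(1+|\theta|)^{2\beta}\asymp1/s(\theta)$. By Corollary 2, in either setting,
$$
\mathcal E_\ell\lesssim\int\|r_\theta\|^2\min\{s(\theta),1/\ell\}\,d\theta.\tag{10}
$$
Splitting the integral at $|\theta|=\epsilon^{-1/(2\beta)}$ also shows that, for every $\epsilon>0$,
$$
\int\min\{s(\theta),\epsilon\}\,d\theta\lesssim\epsilon^{\nu/\beta}.\tag{11}
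$$

In the sparse setting, $Q$ is the orthogonal projection in $\mathcal H$ onto the functions vanishing on $Z$. Fact 3 therefore gives $\|Qg\|\lesssim h_Z^\beta\|g\|_{\mathcal H}$. Taking $g=\chi e_\theta$ yields $\|r_\theta\|^2\lesssim h_Z^{2\beta}/s(\theta)$.

For a bound uniform in $\theta$, we use bump functions as in De Marchi and Schaback (2010). Fix a smooth $0\le\eta\le1$, supported in the ball of radius $1/3$, with $\eta(0)=1$. Put
$$
g=\sum_{z\in Z}e_\theta(z)\,\eta\big((\cdot-z)/\delta_Z\big).
$$
The summands have disjoint supports, and $m\delta_Z^d\lesssim1$ by volume comparison. Hence $|g|\le1$ and $\|g\|_{H^j}\lesssim\delta_Z^{-j}$ for integers $0\le j\le\lceil\beta\rceil$. Interpolation gives $\|g\|_{\mathcal H}\lesssim\delta_Z^{-\beta}$. Since $Pg=Pe_\theta$, we have $r_\theta=e_\theta-g+Qg$, and so $\|r_\theta\|\lesssim1+\gamma^\beta$.

By these two bounds, the integrand in (10) is at most a $\gamma$-dependent constant times $\min\{s(\theta),h_Z^{2\beta},1/\ell\}$. Apply (11) and $h_Z\le\gamma\delta_Z\lesssim\gamma m^{-1/d}$.

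*(c)* We use a leave-one-out argument in the style of Zhang (2003). Add an independent uniform point to the $m$ inputs. Let $M$ be the kernel matrix of these $m+1$ points plus $\sigma^2I$, and let $v$ be the vector of values of $e_\theta$ on them.

By block inversion, the residual at the $j$th point of the update built from the other $m$ points is $(M^{-1}v)_j/(M^{-1})_{jj}$. We have $(M^{-1})_{jj}\ge1/M_{jj}=1/(1+\sigma^2)$ and $|M^{-1}v|^2\le(m+1)/\sigma^4$. By exchangeability,
$$
\mathbb E_Z\|r_\theta\|^2=\frac1{m+1}\,\mathbb E\sum_{j}\Big|\frac{(M^{-1}v)_j}{(M^{-1})_{jj}}\Big|^2\le(1+\sigma^{-2})^2 .
$$
The claim follows from (10) and (11). ∎

## C Arbitrary locations

For $g\in L^2$, let $h_g=\int_{\mathcal X}g(x)k(\cdot,x)\,dx$, so that $\langle h_g,w\rangle_{\mathcal H}=\langle g,w\rangle$ for $w\in\mathcal H$. Let $\mathcal H_{\mathcal X}$ be the closed span of $\{k(\cdot,x):x\in\mathcal X\}$. In the Matérn setting the functions $h_g$ are dense in $\mathcal H_{\mathcal X}$, because a continuous function vanishing almost everywhere on the cube vanishes everywhere on it.

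**Lemma 11.** *Under the hypotheses of Theorem 4, there are finite sets $Z_N\subset\mathcal X$, a real unit vector $g\in L^2$, and $a\in\mathcal H_{\mathcal X}$ such that the associated projections $Q_N$ satisfy*
$$
Q_Nh_g\to a\ \text{ weakly in }\mathcal H,\qquad\|Q_Nh_g\|_{\mathcal H}\to b>\|a\|_{\mathcal H}.
$$

*Proof.* By stationarity, take $\mathcal X=[-\frac12,\frac12]^d$ and write $x=(x',x_d)$. The trace map $w\mapsto w(\cdot,0)$ is bounded from $\mathcal H$ to $H^{\beta-1/2}(\mathbb R^{d-1})$.

We also have $\mathcal H\subset L^2(\mathbb R^{d-1};H^\beta(\mathbb R))$. Since $\beta>3/2$, the space $H^\beta(\mathbb R)$ embeds in $C^{1,\alpha}(\mathbb R)$ for some $\alpha>0$. Hence $w\mapsto\partial_dw(\cdot,0)$ is bounded from $\mathcal H$ to $L^2(\mathbb R^{d-1})$. Moreover, for almost every $x'$ and all $t$,
$$
|w(x',t)-w(x',0)-t\,\partial_dw(x',0)|\le|t|^{1+\alpha}M_w(x'),\qquad\|M_w\|_{L^2(\mathbb R^{d-1})}\lesssim\|w\|_{\mathcal H}.\tag{12}
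$$

Fix a smooth $\psi$ with compact support in $(-\frac12,\frac12)^{d-1}$ and integral one. The functional
$$
\Lambda(w)=\int\psi(x')\,\partial_dw(x',0)\,dx'
$$
is bounded and depends only on $w|_{\mathcal X}$, so it has a representer $h_0\in\mathcal H_{\mathcal X}$. For $N\ge2$, define
$$
\epsilon_N=N^{1/2-\beta}\le1/N,\qquad F_N=\{x\in\mathcal X:x_d=\epsilon_N\cos(Nx_1)\}.
$$
Let $\bar Q_N$ be the orthogonal projection in $\mathcal H$ onto the functions vanishing on $F_N$, and put $w_N=\bar Q_Nh_0$.

*Step 1: $\Lambda(w_N)$ is bounded away from zero.* Choose smooth compactly supported functions $\chi$ and $\eta$, equal to one on $[-\frac12,\frac12]^{d-1}$ and $[-1,1]$ respectively. Set
$$
u_N(x)=\chi(x')\big[x_d\,\eta(x_d)-\epsilon_N\cos(Nx_1)\,\eta(Nx_d)\big].
$$
This function vanishes on $F_N$ and satisfies $\Lambda(u_N)=1$. The $H^j$ norm of $\chi(x')\cos(Nx_1)\eta(Nx_d)$ is $O(N^{j-1/2})$ for integers $j\ge0$, and therefore for $j=\beta$ by interpolation. Thus $\|u_N\|_{\mathcal H}\lesssim1$. Since $1=\langle h_0,u_N\rangle_{\mathcal H}=\langle w_N,u_N\rangle_{\mathcal H}$, we conclude that
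$$
\Lambda(w_N)=\|w_N\|_{\mathcal H}^2\gtrsim1 .
$$

*Step 2: no subsequence of $w_N$ converges in norm.* Suppose $w_N\to w$ along a subsequence. Multiply the identity $w_N(x',\epsilon_N\cos Nx_1)=0$ by
$$
\zeta_N(x')=\epsilon_N^{-1}\psi(x')\cos(Nx_1)
$$
and integrate. By (12),
$$
0=\int w_N(x',0)\,\zeta_N(x')\,dx'+\int\partial_dw_N(x',0)\,\psi(x')\cos^2(Nx_1)\,dx'+O(\epsilon_N^\alpha).
$$
The Fourier transform of $\zeta_N$ is $N^{\beta-1/2}$ times the average of two translates of the Schwartz function $\hat\psi$, each by distance $N$. Hence $\zeta_N$ is bounded in $H^{1/2-\beta}(\mathbb R^{d-1})$ and tends to zero against Schwartz functions. It therefore tends weakly to zero in that space.

The traces $w_N(\cdot,0)$ converge in norm in $H^{\beta-1/2}$, so the first integral tends to zero. The functions $\partial_dw_N(\cdot,0)$ converge in $L^2(\mathbb R^{d-1})$, so the second integral tends to $\Lambda(w)/2$ by the Riemann–Lebesgue lemma. Thus $\Lambda(w)=0$, contradicting Step 1.

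*Step 3: finite sets.* Because the $\bar Q_N$ are contractions, the set of $h$ for which $\{\bar Q_Nh\}_N$ is relatively compact is a closed subspace. It does not contain $h_0$, so by density it omits $h_g$ for some unit vector $g$.

Along increasing finite sets with dense union in $F_N$, the corresponding projections converge strongly to $\bar Q_N$. We may therefore choose a finite $Z_N\subset F_N$ with $\|Q_Nh_g-\bar Q_Nh_g\|_{\mathcal H}\le1/N$.

The sequence $Q_Nh_g$ lies in $\mathcal H_{\mathcal X}$, is bounded, and is not relatively compact. It thus has a subsequence that converges weakly to some $a$, has norms converging to some $b$, and does not converge in norm. Necessarily $b>\|a\|_{\mathcal H}$. Relabel this subsequence. ∎

**Proof of Theorem 4.** Take $Z_N,g,a,b$ from Lemma 11 and write $h=h_g$. Given the basis, $\langle g,f^{(s)}\rangle$ and $\langle g,f^{(d)}\rangle$ are Gaussian with equal means. Their variances are $b_N^2+v_N$ and $\hat v_N+v_N$, where
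$$
b_N=\|Q_Nh\|_{\mathcal H},\qquad\hat v_N=\sum_{i=1}^\ell\langle Q_Nh,\phi_i\rangle_{\mathcal H}^2,\qquad v_N=\operatorname{Var}\langle g,\xi\rangle .
$$
The assumption on $\operatorname{Cov}(u)$ gives $v_N\le\|h-Q_Nh\|_{\mathcal H}^2$, so $b_N^2+v_N\le\|h\|_{\mathcal H}^2$. Since $\|g\|=1$,
$$
W(f^{(d)},f^{(s)})\ge\Big|\sqrt{b_N^2+v_N}-\sqrt{\hat v_N+v_N}\Big|\ge\frac{(b_N^2-\hat v_N)_+}{2\|h\|_{\mathcal H}}.
$$

Because $\ell$ is finite, weak convergence gives $\hat v_N\to\hat v=\sum_i\langle a,\phi_i\rangle_{\mathcal H}^2$ for every realization of the basis. Admissibility says that $\mathbb E_\phi\sum_i\langle a',\phi_i\rangle_{\mathcal H}^2\le\|a'\|_{\mathcal H}^2$ whenever $a'$ is a finite combination of the functions $k(\cdot,x)$, $x\in\mathcal X$. Fatou's lemma extends this to $\mathcal H_{\mathcal X}$, so $\mathbb E_\phi\hat v\le\|a\|_{\mathcal H}^2$. A second application of Fatou's lemma gives
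$$
\liminf_{N\to\infty}\mathbb E_\phi W(f^{(d)},f^{(s)})\ge\frac{b^2-\|a\|_{\mathcal H}^2}{2\|h\|_{\mathcal H}}>0 .
$$
The right side depends only on $k$. ∎

**Proof of Theorem 5.** Write $t_0=\Theta/\ell$, $U=\sum_{j\le J}\sqrt{\lambda_j}$, $T=\sum_{j>J}\lambda_j$, and $M=\int b\,d\rho$. If $M=0$, then $r_\theta=0$ for $\rho$-almost every $\theta$ and $\mathcal E_\ell=0$. Assume $M>0$.

By symmetry of $\rho$, we have $C=\int r_\theta r_\theta^*\,\rho(d\theta)$. The ordered eigenvalues of $C$ are at most the $\lambda_j$, and $v\mapsto v/\sqrt{v+t_0}$ is increasing. Since $T\le\Theta$,
$$
M=\operatorname{tr}\big[C(C+t_0)^{-1/2}\big]\le U+\frac T{\sqrt{t_0}}\le U+\sqrt{\ell T}.
$$
Hence $M^2\le2\ell\Theta$.

Because $C\preceq\Sigma$, we have $L_t(\theta)\le\langle r_\theta,(C+t)^{-1}r_\theta\rangle$. Expanding in an eigenbasis of $C$ and applying Minkowski's inequality in $L^2(t_0,\infty)$ gives $\int_{t_0}^\infty L_t(\theta)^2dt\le b(\theta)^2$. Split the inner integral of (2) at $t_0$ and use $p\ge b/(2M)$ to obtain
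$$
\Psi_\ell\le\ell t_0+\frac1\ell\int\frac{b^2}p\,d\rho\le\Theta+\frac{2M^2}\ell\le5\Theta .
$$
Theorem 1 now gives $\mathcal E_\ell\le15\Theta$.

In the Matérn setting, taking $J=\ell$ and using $\lambda_j\lesssim j^{-1-2\nu/d}$ gives the upper bounds in (5). For the lower bounds, take a single inducing location and any $p$, and apply Lemma 10.

- If $\nu<d/2$, the shell with $R=c_0\ell^{1/d}$ gives $\Psi_\ell\gtrsim\ell^{-2\nu/d}$.
- If $\nu>d/2$, the shell with $R=c_0$ gives $\Psi_\ell\gtrsim\ell^{-1}$.
- If $\nu=d/2$, use the disjoint shells with $R_j=2^jc_0$ for $0\le j<N=\lceil d^{-1}\log_2\ell\rceil$. We have $\sum_j\varpi_{R_j}\le1$ and $\sum_jR_j^d\lesssim\ell$, so Cauchy–Schwarz gives
$$
\Psi_\ell\gtrsim\sum_{j<N}\frac1{R_j^d+\ell\varpi_{R_j}}\ge\frac{N^2}{\sum_jR_j^d+\ell}\gtrsim\frac{\log^2\ell}\ell .
$$

The lower bound in (3) transfers these estimates to $\mathcal E_\ell$. ∎
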